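# The Price of the Skipped Update in Two-Step Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step Q-learning (TSQL) observes two transitions per iteration and updates only the first state-action pair. This paper determines what the skipped update costs. Consider $\epsilon$-greedy behaviour, a constant step size $\alpha$, a fixed discount factor and any vanishing weights on the second step. The worst-case long-run maximization bias of TSQL is then of order $\min\{1,\sqrt{\alpha|S|\log(|A|/\epsilon)}\}$, and so is the worst-case loss of its greedy action. For Q-learning, both quantities are bounded independently of the number of states $|S|$. The upper bound contains no mixing or coverage constant. The lower bound comes from an explicit problem on which TSQL prefers a losing gamble at all but an exponentially small fraction of iterations. Ending each iteration after one transition with any fixed positive probability removes the dependence on $|S|$.

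## 1. Introduction

In reinforcement learning, action values are estimated from data that the estimates themselves help to collect [1]. Q-learning [2] is the standard example. Its target contains a maximum of noisy estimates, which causes an overestimation known as maximization bias [3], [4].

Vijesh and Shreyas [5] proposed two-step Q-learning (TSQL) and a smooth variant (S-TSQL), and reported reduced bias on benchmark problems. An iteration observes $s\to s'\to s''$, adds the second transition to the target with a vanishing weight $\theta_n$, updates an entry at $s$, and continues from $s''$. They prove convergence for decreasing step sizes and ask how $\theta_n$ affects the bias.

One feature of TSQL does not vanish with $\theta_n$: the value at $s'$ is read but not updated. What does this cost? One might expect only a factor of two in samples, since an aperiodic Markov chain visits each state equally often at even and odd times.

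Under $\epsilon$-greedy behaviour the cost is much larger. For a constant step size $\alpha$ and a fixed discount factor, we show that the worst-case long-run bias of TSQL is
$$\Theta\Big(\min\Big\{1,\sqrt{\alpha\,|S|\log(|A|/\epsilon)}\Big\}\Big)$$
for every sequence $\theta_n\to0$. The loss of the greedy action has the same order. For Q-learning, both are $O(\sqrt{\alpha\log(|A|/\epsilon)})$. In particular, however small $\alpha$ is, $O(1/\alpha)$ states suffice to make TSQL lose a constant amount per step.

The reason is that TSQL can read a value many times without refreshing it, and the greedy policy influences how long this lasts. An overestimate can therefore prolong its own life by a factor exponential in $|S|$.

### 1.1 Literature Review

The bias of Q-learning is usually studied at a constant step size. It is of order $\alpha$ when optimal actions are unique [6] and can be of order $\sqrt\alpha$ under ties [7], also with Markovian data [8]. In the finite-time bounds of [9], [10], the step size needed for a given accuracy depends only logarithmically on $|S|$, and [10] covers periodic and nearly periodic chains. In all these works the sampling does not depend on the iterates. Dropping samples at regular intervals is also a known remedy for Markovian dependence [11]. The effect found here needs both dropped samples and adaptive sampling.

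Adaptive stopping is known to bias sample means in bandits [12]. The idea that acting on an estimate helps to correct it is called corrective feedback in [13]. Our proofs borrow several further ideas. Charging the error at the next state to the next update follows [14]. Converting a bounded change of measure into a bias bound is in the spirit of [15]. Lemma 4.1 is an entrywise perturbation estimate of the type in [16]. Our example combines the maximization bias example of [1] with a reset chain as in [17].

Section 2 fixes the notation and Section 3 presents the algorithm. Section 4 proves the bounds, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Consider a Markov decision process (MDP) with finite state space $S$, finite action space $A$ with $|A|\ge2$, and discount factor $\beta\in(0,1)$. Rewards may be random and are bounded in absolute value by $C_{\max}$. Put $\Gamma=1/(1-\beta)$, and let $\|\cdot\|$ be the maximum norm.

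All MDPs are assumed to be communicating and to have a closed walk of odd length in their transition graph. Without such a walk, TSQL never updates some states.

Let $Q^*$ and $V^*$ be the optimal value functions. We write $\sigma>0$ for a bound on the noise: for every transition $(s,a,c',s')$,
$$|c'+\beta V^*(s')-Q^*(s,a)|\le\sigma .$$
The choice $\sigma=2\Gamma C_{\max}$ is always valid.

The behaviour is $\epsilon$-greedy with $\epsilon\in(0,1/2]$, and ties are broken in a fixed order. A non-greedy action has probability $q_0=\epsilon/|A|$ and the greedy action has probability $q_1=1-\epsilon+q_0$. Their ratio $R=q_1/q_0$ satisfies
$$\max\{3,\ |A|/(2\epsilon)\}\le R\le|A|/\epsilon .$$
A history-dependent policy is called *soft* if it always gives every action probability at least $q_0$.

**Lemma 2.1** ([18, Ch. 2]). *If the martingale differences $D_j$ have uniformly bounded second moments, then $J^{-1}\sum_{j\le J}D_j\to0$ with probability one (w.p.1).*

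**Lemma 2.2** ([19, Ch. 7]). *Suppose a finite MDP reaches one of its absorbing states w.p.1 under every policy. Then the largest and smallest probabilities of a given absorbing state, over history-dependent policies, are attained by stationary policies.*

For $\alpha\in(0,1/2]$ and independent fair signs $\varsigma_i$, define
$$W=\alpha\sigma\sum_{i\ge0}(1-\alpha)^i\varsigma_i. \tag{1}$$

**Lemma 2.3.** *The law of $W$ has no atoms, and $P(W>\sigma\sqrt{\alpha k}/6)\ge11^{-k}$ for every integer $1\le k\le1/(2\alpha)$.*

*Proof.* Choose $n$ coefficients in (1), each at most a third of the preceding one. Their signed sums are distinct, so every atom has mass at most $2^{-n}$, for every $n$.

A series $X$ of independent signs with variance $v$ has $EX^4\le3v^2$. The Paley–Zygmund inequality and symmetry give
$$P(X>x\sqrt v)\ge(1-x^2)^2/6,\qquad 0\le x<1. \tag{2}$$
Split (1) into $k$ independent series according to the residue $r$ of $i$ modulo $k$. Each has variance
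$$\frac{\alpha^2\sigma^2(1-\alpha)^{2r}}{1-(1-\alpha)^{2k}}\ge\frac{\alpha\sigma^2}{8k}.$$
By (2), all of them exceed half their standard deviation with probability at least $(3/32)^k$. In that case $W>\sigma\sqrt{\alpha k/32}$. ∎

## 3. Proposed Algorithm

The following algorithm adds one coin toss to TSQL. The case $\rho=0$ is the algorithm of [5], and $\rho=1$ is Q-learning. Write $V_n(s)=\max_aQ_n(s,a)$.

> **Algorithm 1: TSQL with random stride**
>
> **Input:** $Q_0$, step size $\alpha\in(0,1/2]$, weights $\theta_n$, and $\rho\in[0,1]$.
>
> For $n=0,1,\dots$:
> 1. Choose $a_n$ at $s_n$, $\epsilon$-greedily for $Q_n$. Observe $c'_n$ and $s'_n$.
> 2. With probability $\rho$, set $e_n=0$ and $s_{n+1}=s'_n$.
> 3. Otherwise choose $a'_n$ at $s'_n$ in the same way and observe $c''_n$ and $s''_n$. Set $e_n=\beta\theta_n(c''_n+\beta V_n(s''_n))$ and $s_{n+1}=s''_n$.
> 4. Update the single entry
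> $$Q_{n+1}(s_n,a_n)=(1-\alpha)Q_n(s_n,a_n)+\alpha\big(c'_n+\beta V_n(s'_n)+e_n\big).$$

**Assumption 1.** The iterates are bounded by a constant, and there are constants $n_0,\delta$ such that $|e_n|\le\delta$ for all $n\ge n_0$.

**Remark 3.1.** If $\theta_n\to0$, as required in [5], then Assumption 1 holds for every $\delta>0$. Indeed,
$$\|Q_{n+1}\|\le\max\big\{\|Q_n\|,\ (1+\beta|\theta_n|)(C_{\max}+\beta\|Q_n\|)\big\},$$
and eventually $\beta(1+\beta|\theta_n|)\le(1+\beta)/2$. So the iterates are bounded and $e_n\to0$ uniformly.

**Remark 3.2.** S-TSQL replaces $V_n(s)$ in the target by $N^{-1}\log\sum_ae^{NQ_n(s,a)}$, which exceeds it by at most $(\log|A|)/N$. After this difference is absorbed into $e_n$, Assumption 1 holds for every $\delta>(\log|A|)/N$.

Let $\ell_n(s)=V^*(s)-Q^*(s,a)$, where $a$ is the greedy action of $Q_n$ at $s$. We study the average *bias* of the maximum in the target and the average *loss* of the greedy action:
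$$B_T=\frac1T\sum_{n<T}\big(V_n(s'_n)-V^*(s'_n)\big),\qquad G_T=\frac1{2T}\sum_{n<T}\big(\ell_n(s_n)+\ell_n(s'_n)\big).$$

## 4. Main Results and Bias Analysis

We first bound how often a value can be read between updates. Let $\phi^+(s)$ and $\phi^-(s)$ be the supremum and infimum, over soft policies started at $s$, of the probability that the first return time to $s$ is odd. Put
$$\Lambda=\max_s\phi^+(s)/\phi^-(s).$$

**Lemma 4.1.** *We have $\phi^-(s)>0$ for every $s$, and $\Lambda\le R^{4|S|}$.*

*Proof.* Fix $s$ and record the parity of the elapsed time along with the state. This gives an MDP with $2|S|-1$ transient states and two absorbing outcomes, odd and even return. Since the original MDP is communicating, every soft policy is absorbed w.p.1. A soft distribution is a mixture of $|A|$ extreme ones. By Lemma 2.2, both $\phi^\pm(s)$ are therefore attained by stationary soft policies on the enlarged space.

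There is an odd closed walk through $s$, and one of its excursions from $s$ has odd length. This excursion has positive probability under every stationary soft policy. Hence $\phi^-(s)>0$.

Now change a stationary soft policy at one transient state $j$. The probability of an odd return has the form
$$a+b\,\frac{x}{x+y}.$$
Here $a$ is the probability of odd absorption without visiting $j$, and $b$ is the probability of visiting $j$. The numbers $x$ and $y$ are the probabilities, starting from $j$, of odd and even absorption without a return to $j$.

The change does not affect $a$ or $b$. Both $x$ and $y$ are linear in the action probabilities at $j$, with nonnegative coefficients, so each changes by a factor in $[1/R,R]$. The displayed probability thus grows by a factor of at most $R^2$. Changing the $2|S|-1$ states one at a time proves the claim. ∎

**Lemma 4.2.** *Under Assumption 1, w.p.1 every entry is updated infinitely often, and*
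$$\limsup_n\|Q_n-Q^*\|\le\Gamma(\sigma+\delta),\qquad \limsup_n\|Q_{n+1}-Q_n\|\le h:=2\alpha\Gamma(\sigma+\delta).$$

*Proof.* Every state $s$ is visited infinitely often. If $\rho=0$, each return changes the parity with conditional probability at least $\phi^-(s)$. If $\rho>0$, each visit with $s'_n=s$ starts a new iteration with probability $\rho$. In both cases infinitely many iterations start at $s$, and each of them selects any given action with probability at least $q_0$.

Put $x_n=Q_n-Q^*$ and $\xi_n=c'_n+\beta V^*(s'_n)-Q^*(s_n,a_n)$. Then
$$x_{n+1}(s_n,a_n)=(1-\alpha)x_n(s_n,a_n)+\alpha(\xi_n+w_n),\qquad w_n=\beta(V_n-V^*)(s'_n)+e_n. \tag{3}$$
Hence $D=\limsup\|x_n\|$ satisfies $D\le\sigma+\delta+\beta D$. This gives the first bound, and (3) then gives the second. ∎

**Theorem 4.3.** *Let Assumption 1 hold. Put $\Lambda_0=\Lambda$ and $\Lambda_\rho=1/\rho$ for $\rho>0$, and let*
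$$\mathcal E=2\Gamma\sigma\sqrt{\alpha\log(2\Lambda_\rho/q_0)}+\Gamma(\delta+h).$$
*Then $\limsup_T|B_T|\le\mathcal E$ and $\limsup_TG_T\le2\mathcal E$ w.p.1.*

*Proof.* Let $d_n(s)=\max_a|x_n(s,a)|$. We have $|V_n-V^*|\le d_n$ and $\ell_n\le2d_n$. It suffices to bound the upper limits of the time averages of $d_n(s_n)$ and $d_n(s'_n)$ by $\mathcal E$.

Write $\langle\cdot\rangle$ for a limit of time averages along a subsequence that attains the upper limit in question and on which all averages below converge. By Lemma 2.1, a bounded term may be replaced inside $\langle\cdot\rangle$ by its conditional expectation. Fix $\lambda>0$ and set
$$\gamma=\alpha\lambda^2\sigma^2,\qquad M=\langle\cosh\lambda d_n(s_n)\rangle,\qquad M'=\langle\cosh\lambda d_n(s'_n)\rangle .$$

*Step 1: the updated entries.* Write $u_n=x_n(s_n,a_n)$. By (3),
$$\pm\lambda x_{n+1}(s_n,a_n)=(1-\alpha)\Big[\pm\lambda u_n\pm\frac{\alpha\lambda\xi_n}{1-\alpha}-\frac{\alpha\gamma}{1-\alpha}\Big]+\alpha\big[\pm\lambda w_n+\gamma\big].$$
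Let $E_n$ denote expectation given the history up to the choice of $a_n$. Since $E_n\xi_n=0$, $|\xi_n|\le\sigma$ and $\alpha\le1/2$, Hoeffding's lemma gives
$$E_ne^{\pm\alpha\lambda\xi_n/(1-\alpha)}\le e^{\alpha\gamma/(1-\alpha)}.$$
Convexity of the exponential, applied for both signs, now yields
$$E_n\cosh\lambda x_{n+1}(s_n,a_n)\le(1-\alpha)\cosh\lambda u_n+\alpha e^\gamma E_n\cosh\lambda w_n .$$
The sum $\sum_{s,a}\cosh\lambda x_n(s,a)$ is bounded, so its increments average to zero. Therefore $\langle\cosh\lambda u_n\rangle\le e^\gamma\langle\cosh\lambda w_n\rangle$.

The entry with the largest error at $s_n$ is selected with probability at least $q_0$, so $q_0M\le\langle\cosh\lambda u_n\rangle$. Also $|w_n|\le\beta d_n(s'_n)+\delta$ for $n\ge n_0$, and $\cosh(\beta y+z)\le e^z(\cosh y)^\beta$ for $y,z\ge0$. Jensen's inequality gives
$$M\le q_0^{-1}e^{\gamma+\lambda\delta}(M')^\beta. \tag{4}$$

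*Step 2: the entries that are read.* We claim that
$$M'\le\Lambda_\rho\,e^{\lambda h}M. \tag{5}$$
If $\rho>0$, then with probability $\rho$ we have $s_{n+1}=s'_n$. In that case $d_n(s'_n)\le d_{n+1}(s_{n+1})+h+o(1)$ by Lemma 4.2, and (5) follows.

Let $\rho=0$. Let $\nu_n$ count the iterations $m\ge n$ with $s'_m=s_n$ that precede the next iteration starting at $s_n$. The event $\nu_n>j$ requires one odd return to $s_n$ followed by $j$ even returns. Given the history before $a_n$ is chosen, its probability is at most $\phi^+(s_n)(1-\phi^-(s_n))^j$. So $\nu_n$ has conditional mean at most $\Lambda$ and bounded second moment.

At each of these reads, the entries at $s_n$ have changed at most once since the start of iteration $n$. Thus $d_m(s'_m)\le d_n(s_n)+h+o(1)$. All but finitely many reads are counted by some $\nu_n$, so
$$\sum_{m<T}\cosh\lambda d_m(s'_m)\le O(1)+\sum_{n<T}\nu_n\,e^{\lambda h+o(1)}\cosh\lambda d_n(s_n).$$
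Applying Lemma 2.1 along the iterations that start at each fixed state proves (5).

*Step 3: conclusion.* By (4) and (5), both $\log M$ and $\log M'$ are at most
$$\Gamma\big[\log(\Lambda_\rho/q_0)+\gamma+\lambda(\delta+h)\big].$$
Since $e^y\le2\cosh y$, Jensen's inequality bounds both $\langle d_n(s_n)\rangle$ and $\langle d_n(s'_n)\rangle$ by
$$\Gamma\big[\lambda^{-1}\log(2\Lambda_\rho/q_0)+\alpha\lambda\sigma^2+\delta+h\big].$$
The minimizing $\lambda$ gives $\mathcal E$. ∎

We now show that the factor $\sqrt{|S|}$ coming from Lemma 4.1 is necessary. For $L\ge1$, $0<u<\sigma$ and $\eta\in(0,1)$, the *ring* has gates $g_1,\dots,g_L$, corridors $y_1,\dots,y_L$ and a wheel $z$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $g_i$ | 1 (walk) | $0$ | $y_i$ |
| $g_i$ | any other (gamble) | $-\beta u$ | $z$ |
| $y_i$, $i<L$ | any | $0$ | $g_{i+1}$ |
| $y_L$ | any | $0$ | $y_L$ with probability $\eta$, otherwise $g_1$ |
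| $z$ | 1 | $\pm\sigma$, equally likely | $g_1$ |
| $z$ | any other | $-3\sigma$ | $g_1$ |

Here $V^*=0$, the noise is bounded by $\sigma$, and a gamble loses $\beta u$. Let $F_T$ be the fraction of $n<T$ for which the greedy action of $Q_n$ is a gamble at every gate. Define
$$t(x)=\sum_{i=1}^Lx^{-i},\qquad \omega=P(W>u),\qquad F=\frac{\omega\,t(q_0)}{\omega\,t(q_0)+(1-\omega)\,t(q_1)}. \tag{6}$$

**Theorem 4.4.** *Run Algorithm 1 on the ring with $\rho=0$. For every $\kappa>0$ there are $\eta_0,\delta_0>0$ with the following property. If $\eta\le\eta_0$ and Assumption 1 holds with $\delta\le\delta_0$, then for every $Q_0$, w.p.1,*
$$\limsup_T|F_T-F|\le\kappa,\qquad \liminf_TB_T\ge uF/4-\kappa .$$

*Proof.* Fix $\zeta\in(0,\sigma/2)$ and let $\delta_0=\zeta/2$. Constants in $O(\zeta)$ depend only on $\beta$. Those in $O(1)$ and $O(\eta)$ do not depend on $\eta$, $Q_0$ or the past. We write $o(1)$ for a quantity that vanishes when first $\eta\to0$ and then $\zeta\to0$.

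Walk entries and corridor entries have zero reward and never read $z$. The argument of Lemma 4.2 therefore shows that, after finitely many iterations, these entries are at least $-\Gamma\zeta$ and $\|Q_n\|\le4\Gamma\sigma$. Updates after $n_0$ preserve both properties, and we discard the iterations before they hold. In particular,
$$V_n(s)\ge-\Gamma\zeta\qquad(s\ne z). \tag{7}$$

*Step 1: phases.* Every transition except the self-loop joins a gate to a state that is not a gate. The uses of the self-loop therefore cut the run into alternating phases. In a *gate phase* only gates are updated. In a *wheel phase* only the wheel and the corridors are updated.

A *lap* runs from $g_1$ to the next arrival at $y_L$. A phase has a geometric number of laps, with mean $(1-\eta)/\eta$. Its number of iterations is within one of its number of gate visits. Each attempt to pass all the gates succeeds with probability at least $q_0^L$. So the length of a phase has conditional mean at most $1+Lq_0^{-L}/\eta$ and, for fixed $\eta$, bounded second moment.

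If every gate selects the walk with probability $x$, a lap contains on average $t(x)$ gate visits and $x^{-L}-1$ visits to $z$.

*Step 2: settling.* Fix $r$ with $10\Gamma\sigma(1-\alpha)^r\le\zeta/2$. A *sweep* lasts until every entry that is active in the current phase has received $r$ further updates. With the self-loop suppressed, a sweep has expected length $O(1)$. Hence a phase completes two sweeps before its self-loop with conditional probability $1-O(\eta)$. We then call it *long*.

Apart from the self-loop, all values read during a phase are frozen. After the first sweep, every active entry other than $(z,1)$ is therefore within $\zeta$ of its reward plus $\beta$ times the frozen value of its successor.

The last update of a wheel phase uses the self-loop. By (7), it produces an entry of at most $V(y_L)+\zeta$, and the other entries at $y_L$ are unchanged. Writing $g_{L+1}=g_1$, we have at the end of a long wheel phase and a long gate phase, respectively,
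$$|V(y_i)-\beta V(g_{i+1})|\le2\zeta,\qquad \big|V(g_i)-\beta\max\{V(y_i),V(z)-u\}\big|\le\zeta .$$
In both cases the spread over $i$ of the updated values is at most $4\zeta$ plus $\beta$ times that of the frozen values.

Fix $J_0$ with $8\Gamma\sigma\beta^{J_0}\le\zeta$. Call a wheel phase *regular* if it and the preceding $J_0$ phases are long. By Lemma 2.1, irregular wheel phases have upper frequency $O(\eta)$. At the end of a regular one,
$$V(y_i)=\beta V(g_1)+O(\zeta)\qquad\text{for all }i. \tag{8}$$

*Step 3: the wheel.* After the first sweep of a wheel phase, $Q(z,1)\ge\beta V(g_1)-\sigma-\zeta$, while the other entries at $z$ are at most $\beta V(g_1)-3\sigma+\zeta$. So action 1 remains greedy at $z$. The gates are frozen and the corridor actions do not affect the path. From this moment, the states, the actions at $z$ and the end of the phase are thus independent of the rewards paid by $(z,1)$.

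In the $j$th wheel phase, list the signs of these rewards backwards from the end of the phase. Extend the list, which may be empty, by fresh independent signs, and define $W_j$ by (1). The $W_j$ are independent copies of $W$. In a long phase at least $r$ of the signs are actual rewards, so at its end
$$|V(z)-\beta V(g_1)-W_j|\le\zeta. \tag{9}$$

*Step 4: cycles.* Let cycle $j$ consist of the two phases that follow the $j$th wheel phase. Suppose that wheel phase is regular. By (8) and (9), once the first sweep of the next gate phase is complete,
$$Q(g_i,a)-Q(g_i,1)=\beta(W_j-u)+O(\zeta)\qquad(1\le i\le L,\ a\ne1)$$
until the cycle ends.

Call the cycle *decided* if, in addition, $|W_j-u|>C_1\zeta$, where $C_1=C_1(\beta)$ is large enough to fix the sign above. Whether a cycle is decided is known when it begins. Since $W$ has no atoms, undecided cycles have upper frequency $o(1)$.

After the first sweep of a decided cycle, every gate selects the walk with probability $x_j$. Here $x_j=q_0$ if $W_j>u$, and $x_j=q_1$ otherwise. That sweep takes $O(1)$ expected iterations, and it is cut short with probability $O(\eta)$. By Step 1, conditionally on the past, a decided cycle therefore has:

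- expected length $2t(x_j)/\eta+O(1)$, of which all but $O(1)$ is spent with this policy;
- on average $(x_j^{-L}-1)/\eta+O(1)$ iterations with $s'_n=z$.

By (7) and (9), each of these reads of $z$ returns at least $W_j-O(\zeta)$. All other reads return at least $-\Gamma\zeta$.

*Step 5: averaging.* Apply Lemma 2.1 to the first $J$ cycles, divide by $J/\eta$, and let $J\to\infty$. Up to $o(1)$:

- the number of iterations becomes $2\omega t(q_0)+2(1-\omega)t(q_1)$;
- the number at which all gates prefer the gamble becomes $2\omega t(q_0)$;
- the sum of $V_n(s'_n)$ becomes at least $(q_0^{-L}-q_1^{-L})\,E[W;\,W>u]$, where we used $EW=0$.

Since $q_0\le1/4$ and $R\ge3$, we have $q_0^{-L}-q_1^{-L}\ge\frac23q_0^{-L}\ge\frac12t(q_0)$. The last quantity is thus at least $\frac12u\,\omega\,t(q_0)$. The length of cycle $J$ divided by $J$ tends to zero w.p.1, so an unfinished cycle is negligible. Taking ratios and choosing first $\zeta$ and then $\eta_0$ small completes the proof. ∎

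The two theorems give the main result.

**Theorem 4.5.** *There are constants $c,C>0$, depending only on $\beta$, such that the following holds. Let $\alpha,\epsilon\in(0,1/2]$, $m\ge21$ and $K\ge2$, and put*
$$\Delta=\min\Big\{1,\sqrt{\alpha m\log(K/\epsilon)}\Big\}.$$
*Consider MDPs with at most $m$ states, $K$ actions and $C_{\max}\le1$. For any $Q_0$ and any $\theta_n\to0$, w.p.1:*

1. *On every such MDP, TSQL satisfies $\limsup_T\max\{|B_T|,G_T\}\le C\Delta$.*
2. *On one such MDP, which does not depend on $Q_0$ or $(\theta_n)$, TSQL satisfies $\liminf_T\min\{B_T,G_T\}\ge c\Delta$.*
3. *On every such MDP, Algorithm 1 with $\rho>0$ satisfies $\limsup_T\max\{|B_T|,G_T\}\le C\sqrt{\alpha\log(K/(\epsilon\rho))}$.*

*Proof.* By Remark 3.1, $\delta$ may be taken arbitrarily small. Parts 1 and 3 follow from Theorem 4.3 and Lemma 4.1 with $\sigma=2\Gamma$. When $\Delta=1$, part 1 follows from Lemma 4.2.

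For part 2, take the ring with
$$\sigma=\frac13,\qquad L=\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac{L\log R}{10},\frac1{2\alpha}\Big\}\Big\rfloor,\qquad u=\frac{\sigma\sqrt{\alpha k}}6 .$$
Then $L\ge10$ and $k\ge1$. Since $\log R\ge\frac12\log(K/\epsilon)$, the number $u$ is at least an absolute constant times $\Delta$.

The ratio $t(q_0)/t(q_1)$ is an average of $R,\dots,R^L$ with increasing weights. By Jensen's inequality it is at least $R^{L/2}$. Lemma 2.3 gives
$$1-F\le11^kR^{-L/2}<R^{-L/4}<0.07. \tag{10}$$
Theorem 4.4 with small $\kappa$ now gives $\liminf B_T\ge u/5$. The iterations in which neither $s_n$ nor $s'_n$ is a gate have upper frequency at most $\eta$. For small $\eta$ it follows that $\liminf G_T\ge\beta u/3$. ∎

**Remark 4.6.** By Remark 3.2, parts 1 and 3 hold for S-TSQL with an additional term $C(\log K)/N$. Part 2 holds for S-TSQL for all sufficiently large $N$.

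## 5. Examples

The statements in this section follow from the results above. No simulation is involved.

### 5.1 Maximization Bias Example

Take the roulette parameters of [5]: $\beta=0.99$, $\sigma=1$ and a loss of $\beta u=0.0526$ per gamble. Use the ring with nine states and two actions, and let $\epsilon=0.1$ and $\alpha=0.01$.

The variance of $W$ is $\alpha/(2-\alpha)$, so $u$ is less than $0.75$ standard deviations, and (2) gives $\omega>0.03$. Also $t(q_0)=168420$ and $t(q_1)<4.56$. By (6), $F>0.999$. For small $\eta$, TSQL thus prefers the losing gamble at more than $99.9\%$ of all iterations.

For a comparison with Q-learning, take the ring of Theorem 4.5 with $\alpha\le5/(L\log R)$ and $\eta$ small. By (10), TSQL prefers the gamble at every gate for all but a fraction $R^{-L/4}$ of the iterations. By part 3, on the same MDP, Q-learning stands at a gate and prefers the gamble there for only a fraction $O(L^{-1/2})$.

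### 5.2 MDPs with Self-Loops and Roulette

Suppose that every state-action pair has self-loop probability at least $\varrho>0$, as in the second family of random MDPs in [5]. Then $\phi^-(s)\ge\varrho$, so $\Lambda\le1/\varrho$. In a single-state roulette problem, $\Lambda=1$, and Theorem 4.3 gives TSQL the same bound as Q-learning.

### 5.3 Fixed Behaviour Policies

Suppose the behaviour is a fixed stationary soft policy. Then every return to $s$ is odd with the same probability, and $\nu_n$ has conditional mean one. The proof of Theorem 4.3 applies with $\Lambda=1$. The growth with $|S|$ therefore requires both the skipped update and a behaviour that responds to the estimates.

## 6. Conclusion

The skipped update makes the worst-case bias and loss of $\epsilon$-greedy TSQL grow like $\sqrt{\alpha|S|\log(|A|/\epsilon)}$, and no vanishing sequence of weights prevents this. A random stride removes the dependence on $|S|$.

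The bounds match in $\alpha$, $|S|$, $|A|$ and $\epsilon$, but not in the discount factor. They concern long-run averages at a constant step size, so they do not conflict with the convergence theorem of [5]. The lower bound uses a nearly periodic MDP whose slow phases last exponentially long in $|S|$. The sharp dependence on $1/(1-\beta)$, and the effect of the stride on a fixed MDP under decreasing step sizes, remain open.
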